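# Multi-Cause Causal Inference with Independent Mechanisms: Possibility, Obstruction, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When many causes share an unobserved confounder, their joint effect is not nonparametrically identified. We ask how much of this failure remains when the outcome mechanism is arbitrary but unrelated to the directions in which the confounder pushes the causes. For many binary causes, we show that the irreducible error is, up to constants, the average score of the intervention with respect to the confounder. This error level is attainable from polynomially many observations, without proxies, null causes, overlap, or an outcome model. The result covers interventions on all causes with any compliance rate below one, and hard interventions when the outcome is noise stable. The score vanishes for every intervention under a categorical confounder, and asymptotically for most interventions under a stationary continuous one. We also find the sharp exponent of the sample size.

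## 1 INTRODUCTION

The multi-cause approach hopes that dependence among many causes reveals enough about a shared confounder to remove its influence (Wang and Blei, 2019). D'Amour (2019) showed that this hope faces a dilemma. If the causes leave the confounder uncertain, its dependence with the outcome is not identified. If they determine it, positivity fails. Positive results have since relied on restricting the outcome model, narrowing the estimand, or collecting auxiliary variables.

The dilemma is a worst-case statement. In D'Amour's binary example, the confounder pushes every cause in the same direction, and the illustrated outcome depends on the causes through their sum. Such an alignment would be a coincidence if the two mechanisms had arisen separately. This leaves a basic question open: is multi-cause inference impossible for typical mechanisms, or only for aligned ones?

We answer this question for $m$ binary causes and large $m$. The outcome may depend on every cause, with interactions of every order and arbitrary effect modification by the confounder. We assume that its regression function is randomly oriented relative to the factor model, and measure error on average over this randomness. The answer depends on one quantity,

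$$
\Gamma(a)=\frac1m\,E\big|\nabla_u\log P(A=a\mid U)\big|,
$$

where $a$ is the intervention and $U$ the confounder. We prove three results.

1. The effect of imposing $a$, with any compliance rate below one, can be estimated to error $\varepsilon+O(\Gamma(a))$ from $m^{O(\log(1/\varepsilon))}$ observations. The factor model may be unknown and nonparametric (Theorem 1).
2. For a continuous confounder, an error of order $\Gamma(a)$ remains even with unlimited data (Theorem 2).
3. The exponent $\log(1/\varepsilon)$ is necessary, and for a known factor model we find its sharp leading constant (Theorem 3).

In particular, the positivity violation in the binary example can be overcome, although the intervention moves the causes into a region that the sample never visits.

## 2 RELATED WORK

Miao et al. (2023) identify multi-cause effects using auxiliary variables or a majority of null causes. Kong et al. (2022) use a parametric binary choice model, and Saha et al. (2026) use mixture learning for categorical confounders. Grimmer et al. (2020) study finitely many coefficients of separable models as $m$ grows. Zheng et al. (2021) develop sensitivity analysis. Wang and Blei (2019, Theorem 8), Puli et al. (2020), and Raykov et al. (2026) exploit variation in the causes that leaves a substitute confounder unchanged. Our score condition has a related geometry, but it permits interventions far from the observed data.

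Independence of mechanisms was applied to confounding in linear models by Janzing and Schölkopf (2018), and formulated through group invariance by Besserve et al. (2018). Kalai et al. (2009) use randomly perturbed product distributions in learning theory. Extrapolation for low-degree outcomes is studied by Cortez-Rodriguez et al. (2023) and Kalavasis et al. (2024). Our starting weights are those of the former, but our outcomes have no degree bound and our weights depend on an unobserved variable.

We also borrow optimal recovery of analytic functions (Osipenko, 2000), color coding (Alon et al., 1995), higher-order debiasing (Robins et al., 2008), and minimum distance estimation (Yatracos, 1985). Analytic continuation plays a similar role in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Error curves that drop at integer powers of the dimension appear in Ghorbani et al. (2021).

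## 3 NOTATION AND PRELIMINARIES

We observe $n$ independent copies of $(A,Y)$, with $A\in\{-1,1\}^m$ and $Y$ real. An unobserved $U$ blocks all backdoor paths from $A$ to $Y$, and the causes are independent given $U$. Write

$$
\mu_j(u)=E[A_j\mid U=u],\qquad p(b\mid u)=\prod_j\frac{1+b_j\mu_j(u)}2,\qquad F(b,u)=E[Y\mid A=b,U=u].
$$

We call $\mu$ and the law of $U$ the *factor model*, and $P(Y\mid A,U)$ the *outcome mechanism*. For $S\subseteq\{1,\dots,m\}$, let $b^S=\prod_{j\in S}b_j$. The unique expansion $F(b,u)=\sum_SF_S(u)b^S$ extends $F$ to $b\in[-1,1]^m$.

An intervention with target $a\in\{-1,1\}^m$ and *compliance* $\rho\in(0,1]$ sets each cause to $a_j$ independently with probability $\rho$, and otherwise leaves it alone. Its mean outcome is

$$
\tau_\rho(a)=\int F(y(u),u)\,P(du),\qquad y(u)=\mu(u)+\rho\,(a-\mu(u)).
$$

Thus $\tau_1(a)=E[Y\mid do(A=a)]$. Taking $Y$ to be an indicator gives probabilities under the intervention.

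We repeatedly use the following fact. Fix $k\ge0$ and $0<\beta<1$, and let $\mathcal R$ be any family of $k$-subsets of $S$. Then

$$
\sum_{R\in\mathcal R}\delta^R x^{S\setminus R}\quad\text{is bounded and Lipschitz in }(x,\delta)\text{ for the sup norm} \tag{1}
$$

on $|x|_\infty\le\beta$, $|\delta|_\infty\le2$, uniformly in $S$, $\mathcal R$ and $m$. Indeed, the sum and the $\ell^1$ norm of its gradient are at most $C(1+|S|)^{k+1}\beta^{|S|}$.

## 4 INDEPENDENT MECHANISMS AND MULTIPLE CAUSES

Let $U$ take values in $\mathcal U=\{1,\dots,K\}\times[0,1]^q$. The case $q=0$ is a categorical confounder. We write $|u-v|$ for Euclidean distance within a cube, and set $|u-v|=1$ across cubes.

**Assumption 1 (regular factor model).** There are constants $\sigma\in(0,1)$, $\lambda>0$ and $L_1,L_2,\dots$ such that:

1. $|\mu_j(u)|\le\sigma$ for all $j$ and $u$;
2. the derivatives of $\mu_j$ of order $l$ are bounded by $L_l$;
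3. $\sum_j(\mu_j(u)-\mu_j(v))^2\ge\lambda m|u-v|^2$ for all $u,v$.

The law of $U$ is arbitrary. We treat $K$, $q$ and these constants as known and fixed as $m$ grows. Constants $c,C$ may depend on them and on $\rho$. Condition 3 makes $U$ consistently estimable from $A$, so this is the regime in which D'Amour (2019, Proposition 3) proves that positivity fails.

**Assumption 2 (independent mechanisms).** The outcome mechanism is drawn once, independently of the units' values of $(U,A)$. For every $\epsilon\in\{-1,1\}^m$, the function $(b,u)\mapsto F(\epsilon b,u)$ has the same law as $F$, where $\epsilon b$ is the coordinatewise product. For all $b$ and $u$, we have $E\,F(b,u)^2\le1$ and $E\operatorname{Var}(Y\mid b,u)\le1$.

For example, take *any* outcome mechanism with $Y\in[0,1]$, and swap the two levels of each cause by a fair coin. The result satisfies Assumption 2. No estimator below is told the law of the mechanism, except in the lower bounds. We write $\|\cdot\|$ for the root mean square over all randomness, including the mechanism.

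**Definition 1.** The *score* of the target $a$ and its average size are

$$
s(u)=\frac1m\nabla\log p(a\mid u)=\frac1m\sum_j\frac{(a_j-\mu_j(u))\nabla\mu_j(u)}{1-\mu_j(u)^2},\qquad\Gamma(a)=E|s(U)|.
$$

When $q=0$, we set $\Gamma(a)=0$.

Every target is exponentially unlikely under every value of $U$. A small score only requires it to be about equally unlikely, on the exponential scale, under neighboring values.

## 5 A VANISHING SCORE IS SUFFICIENT

### 5.1 Possibility of Nonparametric Estimation

**Theorem 1.** *Fix $\rho\in(0,1)$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,1/2)$, all sufficiently large $m$, and all $n\ge m^{C\log(1/\varepsilon)}$, there is an estimator $\hat\tau$, computed from $a$ and the observed sample, such that*

$$
\|\hat\tau-\tau_\rho(a)\|\le\varepsilon+C\,\Gamma(a)
$$

*whenever Assumptions 1 and 2 hold.*

Hard interventions need some further condition. If the values $F(b,\cdot)$ are independent across $b$, a sample that never contains $a$ says nothing about $F(a,\cdot)$. Noise stability (Benjamini et al., 1999) is enough. Let $B$ be uniform on $\{-1,1\}^m$ and independent of $U$. Obtain $B'$ by flipping each coordinate of $B$ independently with probability $t$, and put

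$$
\mathrm{NS}(t)=E(F(B,U)-F(B',U))^2.
$$

**Corollary 1.** *For $\rho\ge1/2$, the same estimator satisfies*

$$
\big\|\hat\tau-E[Y\mid do(A=a)]\big\|\le\varepsilon+C\,\Gamma(a)+\sqrt{\mathrm{NS}(1-\rho)/2}.
$$

*Proof.* Under Assumption 2, $E[F_S(u)F_T(u)]=0$ for $S\ne T$, since flipping a coordinate in $S\triangle T$ changes the sign of the product. Also $2\rho-1\le a_jy_j(u)\le1$. By Jensen's inequality,

$$
\|\tau_1-\tau_\rho\|^2\le\sum_SE[F_S(U)^2]\,\big(1-(2\rho-1)^{|S|}\big)=\mathrm{NS}(1-\rho)/2.\qquad\square
$$

For instance, suppose $F(\cdot,u)$ is any $[0,1]$-valued function of $k$ linear threshold functions, all of which may depend on $u$. Then $\mathrm{NS}(t)=O(k\sqrt t)$, because each threshold function changes value with probability $O(\sqrt t)$ (Peres, 2004).

The randomness can also be moved out of the outcome mechanism.

**Corollary 2.** *Fix any outcome mechanism with $Y\in[0,1]$ and any law for $U$. Draw $\mu_1,\dots,\mu_m$ independently from a law that is symmetric under negation, obeys conditions 1 and 2, and satisfies $E(\mu_1(u)-\mu_1(v))^2\ge2\lambda|u-v|^2$. Let $a$ be uniform and independent of $\mu$. For $m$ and $n$ as in Theorem 1, some estimator satisfies*

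$$
\|\hat\tau-\tau_\rho(a)\|\le\varepsilon+C\,E|\nabla D(U)|+O(m^{-1/2}),\qquad D(u)=-\tfrac12E\log(1-\mu_1(u)^2).
$$

*Proof.* Recode the causes as $aA$. The target becomes $(1,\dots,1)$. The new means $a_j\mu_j$ have the law of the old ones and are independent of $a$. Given them, the new regression $F(ab,u)$ satisfies Assumption 2.

The new score is an average of bounded independent terms with mean $-\nabla D$. Condition 3 fails with exponentially small probability, by the argument given for blocks in Section 5.4. Apply Theorem 1 and clip the estimate to $[0,1]$. $\square$

The function $D$ is the average Kullback–Leibler divergence from a fair coin to a cause. Its gradient term vanishes for categorical confounders. It also vanishes when $\mu_1$ is a stationary process, such as $\sigma\cos(w^\top u+\phi)$ with $w$ uniform in the unit ball and $\phi$ a uniform phase. In these cases, for every fixed outcome mechanism and most factor models, the effects of most of the $2^m$ targets can be estimated from polynomially many units.

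We prove Theorem 1 through four propositions.

### 5.2 Balancing Products of Causes

A *weight* $h$ is a function of $A$ and of auxiliary randomness drawn afresh for each unit. Its *imbalance* is

$$
e(u)=\max_S\big|E[hA^S\mid U=u]-y(u)^S\big|.
$$

**Proposition 1.** *Under Assumption 2, the sample mean of $hY$ estimates $\tau_\rho(a)$ with error at most $E\,e(U)+\sqrt{2Eh^2/n}$.*

*Proof.* Given the mechanism, the bias is

$$
\int\sum_SF_S(u)\big(E[hA^S\mid u]-y(u)^S\big)\,P(du).
$$

The coefficients $F_S(u)$ are orthogonal, and $\sum_SEF_S(u)^2=EF(b,u)^2\le1$. So the integrand has norm at most $e(u)$, and Minkowski's inequality bounds the bias. The expected sampling variance is at most $E[h^2Y^2]/n\le2Eh^2/n$. $\square$

### 5.3 Extrapolating in the Compliance Rate

If $U$ were observed, the inverse probability weight for compliance $z$ would be

$$
\prod_j(1+zw_j),\qquad w_j=\frac{1\{A_j=a_j\}}{P(A_j=a_j\mid U)}-1.
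$$

Its variance is exponential in $m$, but the coefficient of $z^k$ has second moment only $O(m^k)$. The next proposition shows that a few coefficients suffice. Define

$$
r(\rho)=\frac{\rho}{1-\sigma+\sigma\rho}<1,\qquad D_k(S;x,\delta)=\sum_{R\subseteq S,\ |R|=k}\delta^Rx^{S\setminus R}.
$$

**Proposition 2.** *For $d\ge0$ and $\rho_1\in(0,1)$ there are real numbers $\gamma_0,\dots,\gamma_d$, depending only on $d,\rho_1,\sigma$, such that*

$$
\Big|(x+\rho_1\delta)^S-\sum_{k=0}^d\gamma_kD_k(S;x,\delta)\Big|\le r(\rho_1)^{d+1}
$$

*for every $S$, whenever $|x|_\infty\le\sigma$ and $|x+\delta|_\infty\le1$.*

*Proof.* The polynomial $\varphi(z)=(x+z\delta)^S$ has coefficients $D_k$. Put $t=(1+\sigma)z-\sigma$. Each factor $(1-z)x_j+z(x_j+\delta_j)$ is a convex combination of the four numbers $\pm\sigma(1-z)\pm z$. These equal

$$
\pm t\qquad\text{and}\qquad\pm\frac{2\sigma+(1-\sigma)t}{1+\sigma}.
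$$

Hence $|\varphi|\le1$ on the complex disc $|t|\le1$.

The coordinate $w=(t+\sigma)/(1+\sigma t)$ maps this disc onto the unit disc. It sends $z=0$ to $0$ and $z=\rho_1$ to $r=r(\rho_1)$. Write $\varphi=\sum_k\varphi_kw^k$. Let $P_r$ be the Poisson probability measure on the unit circle, so that $\int w^k\,dP_r=r^{|k|}$. Termwise integration gives

$$
\varphi(\rho_1)-\sum_{k=0}^d\big(r^k-r^{2d+2-k}\big)\varphi_k=r^{d+1}\int\varphi\,w^{-d-1}\,dP_r.
$$

The right side has modulus at most $r^{d+1}$. Finally, $\varphi_0,\dots,\varphi_d$ are fixed real linear combinations of $D_0,\dots,D_d$. $\square$

### 5.4 Weights Without the Confounder

Estimating $U$ changes the conditional mean of $\sum_jw_j$ by an amount that need not vanish, so substitution requires care. We build the weight from a *working model*. This is any regular factor model, with means $x$, score $s_x$ and average score $\Gamma_x$.

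Fix $d\ge0$ and $\rho_1\in(\rho,1)$, and set

$$
\eta=m^{-1/2}\log m,\qquad\ell=2d+9,\qquad N=1+(d+1)\ell.
$$

In the rest of this section, constants may depend on $\rho_1$ and $d$, except that $C_1$ does not depend on $d$. *Negligible* means $O(m^{-k})$ for every $k$.

**Direction.** By condition 3, the matrix $I=m^{-1}\sum_j\nabla x_j\nabla x_j^\top/(1-x_j^2)$ has eigenvalues at least $\lambda$. Let $g$ be a $[0,1]$-valued Lipschitz function, equal to $1$ on $[0,s_0]$ and to $0$ beyond $2s_0$. Define functions on $\mathcal U$ by

$$
\delta_j=\frac\rho{\rho_1}\,g(|s_x|)\,\big(a_j-x_j-\nabla x_j^\top I^{-1}s_x\big),\qquad\alpha_j=\frac{\delta_j}{1-x_j^2}.
$$

They are uniformly Lipschitz, and $|x_j+\delta_j|\le1-(1-\rho/\rho_1)(1-\sigma)+O(s_0)$. For a small enough constant $s_0$, we therefore have

$$
|x+\delta|_\infty\le1,\qquad\sum_j\alpha_j\nabla x_j=0,\qquad|\rho_1\delta-\rho(a-x)|_\infty\le C_1|s_x|. \tag{2}
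$$

**Blocks.** Give each cause one of $N$ colors, uniformly and independently, and call the color classes *blocks*. A set $B$ of causes *resolves* $x$ if

$$
\sum_{j\in B}(x_j(u)-x_j(v))^2\ge\frac{\lambda m}{2N}|u-v|^2\quad\text{for all }u,v.
$$

Every block resolves $x$, except with exponentially small probability. To see this, note that the ratios $(x_j(u)-x_j(v))^2/|u-v|^2$ are bounded and equicontinuous in $u$, $v$ and the direction of $u-v$. It therefore suffices to apply Hoeffding's inequality at a number of pairs that does not depend on $m$.

**Pilot estimate.** Fix an $\eta$-net $\mathcal N\subset\mathcal U$ of polynomial size. The *pilot* from a resolving set $B$ is the point $v\in\mathcal N$ minimizing $\sum_{j\in B}(A_j-x_j(v))^2$.

If the causes have means $x(u)$, then $|v-u|\le C\eta$ except with negligible probability. Indeed, compare a net point at distance $\Delta\ge C\eta$ from $u$ with the nearest net point. Its excess loss has mean at least $cm\Delta^2$, and is a sum of independent terms with ranges $O(\Delta)$. The excess is thus nonpositive with probability at most $e^{-cm\Delta^2}$, and a union bound applies.

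**Debiasing.** Fix $v$ and disjoint resolving sets $B_1,\dots,B_{\ell-1}$. Put

$$
\xi_k=\Big(\sum_{j\in B_k}\nabla x_j(v)\nabla x_j(v)^\top\Big)^{-1}\sum_{j\in B_k}\nabla x_j(v)\,(A_j-x_j(v)).
$$

The coefficients of this statistic are $O(1/m)$. Let $f$ be a function whose derivatives of orders $0,\dots,\ell$ are $O(m)$. Then there are $k$-linear forms $Q_k$ of norm $O(m)$, with $Q_1=\nabla f(v)$, such that

$$
\hat f=f(v)+\sum_{k=1}^{\ell-1}Q_k(\xi_1,\dots,\xi_k)\qquad\text{has mean}\qquad f(u)+O(m|u-v|^\ell) \tag{3}
$$

when the causes have means $x(u)$.

To construct the forms, note that the $\xi_k$ are independent. Their means have bounded derivatives in $u$ and equal $u-v+O(|u-v|^2)$. So we can choose $Q_k$ inductively to cancel the Taylor term of order $k$ left by the earlier forms. When $q=0$, simply take $\hat f=f(v)$.

**The weight.** Use one block $B_0$ to compute a pilot $v$. For each $i=1,\dots,d$, assign a main block $G_i$ and $\ell-1$ helper blocks. The remaining $\ell$ blocks are *spare*, and appear only in the analysis.

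Call the coloring *admissible* if all blocks resolve $x$ and

$$
\Big|\sum_{j\in G_i}\alpha_j(v')\nabla x_j(v')\Big|\le m\eta\qquad\text{for all }i\text{ and all }v'\in\mathcal N. \tag{4}
$$

These sums have mean zero by (2). Hoeffding's inequality shows that inadmissible colorings have negligible probability, and for them we set $h=0$.

Otherwise, apply (3) to $f_i(u)=\sum_{j\in G_i}\alpha_j(v)(x_j(u)-x_j(v))$ using the helpers of $G_i$, and set

$$
H_i=\sum_{j\in G_i}\alpha_j(v)(A_j-x_j(v))-\hat f_i,\qquad h=\sum_{k=0}^d\gamma_k\frac{N^k}{k!}\,H_1\cdots H_k.
$$

We always have $|H_i|\le Cm$ and $|h|\le Cm^d$.

### 5.5 Fitting the Observed Causes Is Enough

Under the true model, let $\beta_i$ be the conditional mean of $H_i$ given $U$, the coloring and $v$. Let $\mathcal G$ be the event that the coloring is admissible and

$$
|\mu(U)-x(v)|_\infty\le C\eta,\qquad|\beta_i|\le\eta\quad(i=1,\dots,d).
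$$

If the working model is the true one, the pilot bound and (3) make $P(\mathcal G^c)$ negligible. The next proposition needs only agreement on the observable law of $A$.

**Proposition 3.** *If the two models give laws for $A$ within total variation distance $\vartheta=m^{-d-4}$, then $P(\mathcal G^c)\le Cm^{-d-1}$.*

*Proof.* We first bound $|\mu(U)-x(v)|_\infty$. Let $u_j$ and $v_j$ be the pilots for $\mu$ and $x$ computed from all causes except the $j$th. Choose $C'$ so that, outside events of negligible probability, $|\mu_j(U)-\mu_j(u_j)|\le C'\eta$ under the true model and $|x_j(U)-x_j(v_j)|\le C'\eta$ under the working model. Put

$$
\Delta_j=\mu_j(u_j)-x_j(v_j),\qquad\omega_j=\operatorname{sign}(\Delta_j)\,1\{|\Delta_j|>3C'\eta\}.
$$

Neither $\omega_j$ nor $v_j$ involves $A_j$. Up to negligible terms, the bounded statistic $(A_j-x_j(v_j))\omega_j$ therefore has mean at least $2C'\eta\,P(\omega_j\ne0)$ under the true model. Under the working model its mean is at most $C'\eta\,(P(\omega_j\ne0)+\vartheta)$. The two means differ by $O(\vartheta)$, so $P(\omega_j\ne0)\le C\vartheta/\eta$.

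Next, $|v_j-v|\le C\eta$ fails with negligible probability under the working model, and hence with probability $O(\vartheta)$ under the true one. A union bound over $j$ gives $|\mu(U)-x(v)|_\infty\le C\eta$ except with probability $O(m^{3/2}\vartheta)$.

We now bound $\beta_i$. Fix an admissible coloring whose spare blocks also resolve $\mu$; the other colorings have negligible probability. For fixed $v$, the quantity $\beta_i$ is a smooth function of the true confounder, with all derivatives $O(m)$. Using the spare blocks, compute a pilot for the *true* model and apply (3) for that model to this function. Call the resulting statistic $\hat\beta_i$. It satisfies $|\hat\beta_i|\le Cm$.

Under either model, $H_i$ and $\hat\beta_i$ are independent given $U$ and $v$. Under the true model, (3) for $\hat\beta_i$ gives

$$
E[H_i\hat\beta_i]=E\beta_i^2+O(m^2\eta^\ell).
$$

Under the working model, (3) for $\hat f_i$ shows that the same statistic has mean $O(m^2\eta^\ell)$. The two means differ by $O(m^2\vartheta)$, and $\eta^\ell=O(\vartheta)$. Thus $E\beta_i^2\le Cm^2\vartheta$, and Markov's inequality gives $P(|\beta_i|>\eta)\le Cm^3\vartheta$. $\square$

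**Proposition 4.** *Under the hypothesis of Proposition 3,*

$$
E\,e(U)\le r(\rho_1)^{d+1}+C_1\Gamma_x+C\eta.
$$

*If the working model is the true one, then also $Eh^2\le Cm^d$.*

*Proof.* Condition on $U=u$, the coloring, and the causes in $B_0$, and suppose $\mathcal G$ holds. Write $\mu=\mu(u)$. For any affine statistic $Z=z_0+\sum_jz_jA_j$ of the remaining causes, and any set $S$ of those causes,

$$
E[A^SZ]=\mu^S\,EZ+\sum_{j\in S}z_j(1-\mu_j^2)\,\mu^{S\setminus\{j\}}. \tag{5}
$$

On $\mathcal G$ we have $E\xi_k=O(\eta)$. By (5) and (1), $E[A^S\xi_k]=\mu^SE\xi_k+O(1/m)$. Moreover $|Q_1|\le m\eta$ by (4), and the other forms have norm $O(m)$. Independence of the blocks now gives $E[A^S\hat f_i]=\mu^SE\hat f_i+O(\eta)$.

Apply (5) also to the first term of $H_i$, noting that $\alpha_j(v)(1-\mu_j^2)=\delta_j(v)+O(\eta)$. For $S$ contained in $G_i$ and its helpers, we obtain

$$
E[A^SH_i]=\mu^S\beta_i+\sum_{j\in S\cap G_i}\delta_j(v)\,\mu^{S\setminus\{j\}}+O(\eta).
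$$

The first term is $O(\eta)$, and the sum is bounded by (1). The $H_i$ use disjoint causes. Hence, for every $S$,

$$
E[A^SH_1\cdots H_k]=A^{S\cap B_0}\sum_R\delta(v)^R\mu^{S\setminus(B_0\cup R)}+O(\eta), \tag{6}
$$

where $R$ ranges over the $k$-subsets of $S$ having one element in each of $G_1,\dots,G_k$.

Let $v^*\in\mathcal N$ minimize $|\mu(u)-x(\cdot)|_\infty$. This point depends only on $u$. On $\mathcal G$, condition 3 gives $|v-v^*|=O(\eta)$, so by (1) we may replace $v$ by $v^*$ in (6).

Now average over the causes in $B_0$, and then over colorings. A given $k$-set has one element in each of $G_1,\dots,G_k$ with probability $k!/N^k$. Using (1) once more to replace $\mu$ by $x(v^*)$, we get

$$
E[hA^S\mid u]=\sum_{k=0}^d\gamma_kD_k\big(S;x(v^*),\delta(v^*)\big)+O\big(\eta+m^dP(\mathcal G^c\mid u)\big).
$$

Proposition 2, together with (1) and (2), yields

$$
e(u)\le r(\rho_1)^{d+1}+C_1|s_x(v^*)|+C\eta+Cm^dP(\mathcal G^c\mid u).
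$$

Both displays hold trivially if $P(\mathcal G\mid u)=0$.

Integrate over $u$ and use Proposition 3. We have $E|s_x(v^*)|=E|s_x(v)|+O(\eta)$. The statistic $|s_x(v)|$ is bounded, and its mean under the working model is $\Gamma_x+O(\eta)$. Its true mean differs from this by $O(\vartheta)$, which proves the first claim.

For the second claim, on $\mathcal G$ the conditional moments satisfy $E|\xi_k|^2=O(\eta^2)$. Therefore $E\hat f_i^2=O(m^2\eta^4)$ and $EH_i^2=O(m)$. Conditional independence gives a contribution $O(m^d)$ to $Eh^2$. The contribution of $\mathcal G^c$ is negligible when the working model is true. $\square$

### 5.6 Proof of Theorem 1

*Proof.* Take $\rho_1=(1+\rho)/2$, and choose $d=O(\log(1/\varepsilon))$ with $r(\rho_1)^{d+1}\le\varepsilon/2$. Suppose $n\ge m^{(q+2)(d+5)}$. We select a working model from the first half of the sample.

The laws of $A$ under regular models have a $\vartheta/6$-cover $P_1,\dots,P_M$ in total variation, with

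$$
\log M\le Cm(m/\vartheta)^q\log m.
$$

To obtain it, round $U$ to a grid of mesh $c\vartheta/m$. Then round the $m$ means and the probability attached to each grid point.

Call a regular model *plausible* if its probability for each set $\{b:P_i(b)>P_k(b)\}$ is within $\vartheta/6$ of the empirical frequency. By Hoeffding's inequality, the true model is plausible except with probability $2M^2e^{-cn\vartheta^2}$, which is negligible.

Any two plausible models are within $\vartheta$ in total variation. Indeed, the distance between their nearest cover elements is attained on one of these sets, and is therefore at most $4\vartheta/6$.

Choose a plausible model whose $\Gamma_x$ is within $1/m$ of the infimum over plausible models. If none exists, return zero. When the truth is plausible, $\Gamma_x\le\Gamma(a)+1/m$ and Proposition 4 applies. Average $hY$ over the second half of the sample. Since $|h|\le Cm^d$ in every case, Proposition 1 gives

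$$
\|\hat\tau-\tau_\rho(a)\|\le\varepsilon/2+C_1\Gamma(a)+C\eta+Cm^d/\sqrt n.
$$

The last two terms sum to less than $\varepsilon/2$ for large $m$. $\square$

## 6 A VANISHING SCORE IS NECESSARY

### 6.1 The Remaining Impossibility

**Theorem 2.** *Let $q\ge1$ and $\rho\in(0,1]$. Fix any target and any regular factor model in which $U$ has a density $\pi$ with $1/\Lambda\le\pi\le\Lambda$. Give the estimator the factor model. The constants below may depend on $\Lambda$.*

*(a) There is a mechanism satisfying Assumption 2, with $F$ affine in the causes, for which every estimator has error at least $c\,\Gamma(a)-C/m$. This holds even if the estimator knows $P(A,Y)$ exactly.*

*(b) For each fixed $\kappa$ and large $m$, there is a mechanism satisfying Assumption 2, with binary $Y$, for which every estimator using $n\le m^\kappa$ units has error at least $c\,\Gamma(a)^3-o(1)$. Here $c$ does not depend on $\kappa$.*

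For such models and $\rho<1$, Theorems 1 and 2 give a dichotomy. If $\Gamma(a)\to0$, polynomially many units achieve any fixed accuracy. Otherwise, unlimited data do not. Part (b) shows that the same condition characterizes estimation from polynomial samples when the outcome is binary.

Each part is proved by a counterexample. Both use the identity

$$
\int_{\mathcal U}\operatorname{div}\big(\psi(u)\,G(b,u)\,p(b\mid u)\big)\,du=0, \tag{7}
$$

valid for smooth $G$ and any Lipschitz vector field $\psi$ that vanishes on the boundary.

### 6.2 A Linear Counterexample

*Proof of Theorem 2(a).* Put

$$
\psi=\min\{1,\,m\operatorname{dist}(u,\partial\mathcal U)\}\,\frac{s}{\sqrt{|s|^2+m^{-2}}},\qquad W(b,u)=\frac{\operatorname{div}\psi+\psi^\top\nabla\log p(b\mid u)}{m\,\pi(u)}.
$$

By (7) with $G=1$, we have $E[W(A,U)\mid A]=0$. Since $|\psi|\le1$ and $\psi$ is $O(m)$-Lipschitz, we can write

$$
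W=W_0(u)+\frac1m\sum_jW_j(u)\,b_j,\qquad W_j=\frac{\psi^\top\nabla\mu_j}{(1-\mu_j^2)\,\pi},
$$

with $W_0,\dots,W_m$ uniformly bounded. Adding $W$ to $F$ leaves $E[Y\mid A]$ unchanged, but changes $\tau_\rho(a)$ by

$$
J=\int W(y(u),u)\,\pi(u)\,du=\rho\int\psi^\top s\,du\ \ge\ \rho\,\Gamma(a)/\Lambda-C/m.
$$

We hide this direction inside an invariant random function. For independent standard normals $Z_0,\dots,Z_m$, let

$$
F(b,u)=c_0\Big(Z_0W_0(u)+m^{-1/2}\sum_jZ_jW_j(u)\,b_j\Big).
$$

Its law is invariant under sign flips. Decompose $Z$ orthogonally as $Z^\perp+T\,(1,m^{-1/2},\dots,m^{-1/2})$. Then $T\sim N(0,1/2)$ is independent of $Z^\perp$, and $F=F^\perp+c_0TW$, where $F^\perp$ depends only on $Z^\perp$.

Given $(b,u)$, let $Y$ have mean $F(b,u)$ and take the two values $\pm M(b)$, where

$$
M(b)=\sup_u|F^\perp(b,u)|+c_0|T|\sup_u|W(b,u)|.
$$

The field $m^{-1/2}\sum_jZ_jb_j\nabla\mu_j/(1-\mu_j^2)$ and its derivatives have bounded variances. By the Sobolev inequality, its supremum has a bounded second moment. Hence $EM(b)^2\le Cc_0^2$, and Assumption 2 holds for a small constant $c_0$.

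The law of $Y$ given $A=b$ is determined by $M(b)$ and $E[F^\perp(b,U)\mid A=b]$. Thus $P(A,Y)$ depends only on $(Z^\perp,|T|)$, which is independent of the sign of $T$. Every estimator therefore has error at least $c_0|J|/\sqrt2$. $\square$

### 6.3 A Binary Counterexample

*Proof of Theorem 2(b).* Write $p(b\mid u)=\exp(\theta_0+\sum_jb_j\theta_j)$, where $\theta_j=\operatorname{artanh}\mu_j$ and $\theta_0=-\sum_j\log(2\cosh\theta_j)$. With $\mathrm i$ the imaginary unit, put

$$
\chi(u)=\prod_{l=1}^qu_l(1-u_l),\qquad\psi=\chi s,\qquad X=\mathrm i\,\psi^\top\nabla.
$$

Fix an integer $k>\max\{\kappa,2\}$. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $k$, but $c$ and $C$ do not. For real parameters $t$ and $Z_{jl}$, define

$$
\zeta_0=\sum_{l=1}^k\frac{(t/m)^l}{l!}X^{l-1}(X\theta_0+\mathrm i\operatorname{div}\psi),\qquad\zeta_j=\sum_{l=1}^k\frac{Z_{jl}}{m^{l/2}}X^l\theta_j,\qquad G=\exp\Big(\zeta_0+\sum_jb_j\zeta_j\Big).
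$$

Draw $t/c_0$ and all $Z_{jl}/(c_02^{l^2})$ independently from a fixed smooth even density supported on $[-1,1]$ with finite Fisher information.

In the exponent of $G$, the terms with $l=1$ are imaginary, and their sum has root mean square at most $Cc_0$. The terms with $l=2$ total at most $Cc_0$ in modulus. The others total $O(m^{-1/2})$. So for a small constant $c_0$ and large $m$, we have $|G|\le C$ and $E\operatorname{Re}G\ge1/2$ at every $(b,u)$.

Let $Y$ be Bernoulli with mean $F=\frac12+c_1\operatorname{Im}G/\pi$, where $c_1>0$ keeps $F$ in $[1/4,3/4]$. Flipping $b_j$ amounts to negating $Z_{j1},\dots,Z_{jk}$, so Assumption 2 holds.

Set $Z_{j0}=1$, and consider the divergence-free vector field

$$
V=\partial_t+m^{-1/2}\sum_{j,l}Z_{j,l-1}\,\partial_{Z_{jl}}
$$

on the parameter space. Direct differentiation gives

$$
V\zeta_j=\frac{X(\theta_j+\zeta_j)}m+O(m^{-1-k/2}),\qquad V\zeta_0=\frac{X(\theta_0+\zeta_0)+\mathrm i\operatorname{div}\psi}m+O(m^{-k}).
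$$

Consequently,

$$
VG=\frac{\mathrm i\operatorname{div}(\psi Gp)}{mp}+O(m^{-k/2}). \tag{8}
$$

By (7), $V\,P(Y=1\mid A=b)=O(m^{-k/2})$. The sample's Fisher information along $V$ is therefore $O(nm^{-k})=o(1)$. The derivative of the log prior along $V$ is a sum of orthogonal terms, with total second moment at most

$$
C\Big(c_0^{-2}+\sum_{l\ge2}4^{(l-1)^2-l^2}\Big)\le C.
$$

Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), now gives

$$
E[V\tau_\rho]=E\big[(\hat\tau-\tau_\rho)\,V\log(\text{prior}\times\text{likelihood})\big]\le C\,\|\hat\tau-\tau_\rho\|.
$$

It remains to bound the left side from below. By (8), $VG=G\,m^{-1}X\log p+O(m^{-1/2})$. When $b$ has independent coordinates with means $y(u)$, the factor $m^{-1}X\log p(b\mid u)$ has mean $\mathrm i\rho\chi|s|^2$ and variance $O(1/m)$. Hence

$$
E[V\tau_\rho]\ge\frac{c_1\rho}2\int\chi|s|^2\,du-o(1).
$$

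Finally, $s$ is bounded and $\chi^{-1/2}$ is integrable. Hölder's inequality gives

$$
\Gamma(a)\le C\int|s|^{2/3}\,du\le C\Big(\int\chi|s|^2\,du\Big)^{1/3}.\qquad\square
$$

## 7 THE SAMPLE SIZE EXPONENT IS SHARP

**Theorem 3.** *Fix $\rho\in(0,1)$ and $d\ge0$, and let $r=\rho/(1-\sigma+\sigma\rho)$. Consider a sequence of regular factor models and targets, with $\mu$ known and $m\to\infty$.*

*(a) If $\Gamma(a)\to0$ and $n/m^d\to\infty$, then some estimator satisfies*

$$
\limsup\|\hat\tau-\tau_\rho(a)\|\le r^{d+1},
$$

*uniformly over mechanisms satisfying Assumption 2.*

*(b) Suppose some value $u_0$ has probability at least $\pi_0>0$, and $a_j\mu_j(u_0)=-\sigma$ for at least $m/2$ causes. If $n/m^{d+1}\to0$, there are mechanisms satisfying Assumption 2 for which every estimator, even one that observes $U$, satisfies*

$$
\liminf\|\hat\tau-\tau_\rho(a)\|\ge\frac{\pi_0\,r^{d+1}}{3\sqrt\nu},\qquad\nu=(d+1)\frac{1+\sigma}{1-\sigma}.
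$$

The symmetric factor model in D'Amour's binary example has $\mu_j(u)=\pm\sigma$, and meets the conditions of both parts for every target. For that model, the least exponent $\kappa$ at which $m^\kappa$ units achieve limiting error $\varepsilon$ is

$$
\kappa=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/r)}\qquad(\varepsilon\to0).
$$

Observing the confounder does not improve the leading term.

*Proof.* For (a), use the true model as the working model. The weight does not involve the law of $U$. Propositions 1 and 4 give limiting error at most $r(\rho_1)^{d+1}$ for each $\rho_1>\rho$. Let $\rho_1$ decrease to $\rho$ sufficiently slowly.

For (b), recode so that $a=(1,\dots,1)$, and put $t_\rho=(1+\sigma)\rho-\sigma$. The function

$$
\Big(\frac{t+\sigma}{1+\sigma t}\Big)^{d+1}=\sum_kg_kt^k
$$

equals $r^{d+1}$ at $t_\rho$. On the unit circle it has modulus one, and its derivative has modulus at most $\nu$. Parseval's identity gives $\sum_k(1+k^2/\nu^2)g_k^2\le2$. By the Cauchy–Schwarz inequality, $\sum_k|g_k|\le\sqrt{6\nu}$.

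Truncate the series of $(1+\sigma t)^{-d-1}$ at a high order and normalize. This gives a fixed polynomial $f=\sum_kf_kt^k$ that vanishes to order $d+1$ at $-\sigma$ and satisfies

$$
\sum_k|f_k|=1,\qquad f(t_\rho)\ge\frac{r^{d+1}}{3\sqrt\nu}.
$$

Let $S$ range over subsets of the $M\ge m/2$ causes with $\mu_j(u_0)=-\sigma$, and put $\phi_S=f_{|S|}/\binom M{|S|}$. With independent standard normals $Z_S$, let

$$
F(b,u)=1\{u=u_0\}\sum_S\sqrt{|\phi_S|}\,Z_S\,b^S,\qquad Y=F(A,U)+N(0,1).
$$

Assumption 2 holds because $\sum_S|\phi_S|=1$.

Let $T\sim N(0,1)$ be the coordinate of $Z$ along the unit vector with entries $\operatorname{sign}(\phi_S)\sqrt{|\phi_S|}$. Reveal the orthogonal component to the estimator. The unknown part of $F(b,u_0)$ is then $T\,\Phi(b)$, where $\Phi(b)=\sum_S\phi_Sb^S$. Since $\Phi(t,\dots,t)=f(t)$, the unknown part of $\tau_\rho(a)$ is $T\,P(U=u_0)f(t_\rho)$.

Expand the symmetric function $\Phi$ in products of the centered causes $A_j+\sigma$. This gives

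$$
E[\Phi(A)^2\mid U=u_0]=\sum_{l>d}(1-\sigma^2)^l\Big(\frac{f^{(l)}(-\sigma)}{l!}\Big)^2\binom Ml^{-1}=O(m^{-d-1}).
$$

By Gaussian conjugacy and Jensen's inequality, the expected posterior variance of $T$ is at least $(1+O(nm^{-d-1}))^{-1}$. This tends to one, which proves the claim. $\square$

## 8 DISCUSSION

### 8.1 Practical Implications

D'Amour's two counterexamples have different fates under independent mechanisms. The obstacle in the binary example is a lack of overlap, and polynomially many observations overcome it. The obstacle in the linear example is that a causal effect along the loadings can imitate a continuous confounder. Theorem 2 finds this obstacle in every regular model with a continuous confounder, and Theorem 1 shows that it is the only one left.

The results also limit the influence of regularization. Consider any prior satisfying Assumption 2, such as a centered Gaussian process whose covariance depends on the causes through Hamming distance. The posterior mean has no larger error than our estimator. So when $\Gamma(a)$ is small, the expected posterior variance of $\tau_\rho(a)$ becomes small after polynomially many observations, even if the prior has full support. Our estimator reaches the same answer without knowing the prior.

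### 8.2 Sensitivity Analysis and Limitations

The score depends only on the factor model and the target. It can therefore be examined before any outcome is measured, as a guide to which interventions a study can address.

Our guarantees are averages over the mechanism, and so are consistent with D'Amour's impossibility theorem. They need not hold when causes are chosen for their effects, as with prescriptions or variants under selection. The exponents are large when compliance is near one, and the model selection step in Section 5.6 is not computationally efficient. We leave efficient fitting and non-binary causes open.
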